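# A Short Proof of the Reduction of Maximum Entropy Models to Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Goodman's theorem that a maximum entropy (maxent) model can be trained by running the forward-backward algorithm on a suitable Hidden Markov Model (HMM). A transition weight can always be lowered, so at a local optimum no indicator is expected more often than it is observed. The anti-indicators turn these inequalities into equalities, which determine the model. The proof uses no rescaling, auxiliary optima or convexity, and quotes no theorem. As a separate extension, we prove the convergence of training that the original theorem takes for granted, whenever the maxent model has finite positive weights.

## 1 Introduction

A conditional maxent model assigns to an output $x$ from a finite set $X$, given a history $h$, the probability

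$$P(x|h)=\frac{1}{Z(h)}\prod_i\lambda_i^{f_i(x,h)},\qquad Z(h)=\sum_{y\in X}\prod_i\lambda_i^{f_i(y,h)}. \qquad (1)$$

The $\lambda_i$ are weights, and the $f_i$ are indicators with values 0 or 1. Fix training data $(x_1,h_1),\dots,(x_n,h_n)$. The log-likelihood, the observed counts and the expected counts are

$$\ell(P)=\sum_k\log P(x_k|h_k),\qquad O_i=\sum_k f_i(x_k,h_k),\qquad E_i(P)=\sum_{k,x}P(x|h_k)f_i(x,h_k).$$

The trained model $M$ maximizes $\ell$. Since training may send weights to zero or infinity, we take this maximum over the models with positive weights and their limits.

Goodman (2002) built an HMM whose tied transition probabilities are maxent weights. His main result, Theorem 2 of that paper, takes as given that forward-backward training ends at a local optimum, or in a cycle of local optima. It concludes that the trained HMM has the probabilities of $M$.

The obstacle is that transition probabilities cannot exceed 1, so training might be trapped against this ceiling. Goodman's proof, the only one we know, moves the maxent optimum underneath the ceiling. It trains a second model on an enlarged set of indicators, identifies it with $M$ through lemmas on adding and removing indicators, and rescales it into a third model. It then appeals to convexity, and to the uniqueness theorem of Della Pietra, Della Pietra, and Lafferty (1997).

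In Section 2, we prove the theorem by only ever moving weights *down*, so that the ceiling plays no part. That section is the whole replacement for Goodman's argument. In Section 3, we go beyond his argument and prove its premise about training. We close by discussing related work.

## 2 Reduction to HMMs

We first recall Goodman's construction. Divide the original indicators into sets, each having at most one true member at any $x,h$. Singletons will always do. To each set add an *anti-indicator*, equal to 1 minus the sum of the members, and call the result a *group*. Write $f_1,\dots,f_m$ for all the indicators, old and new. Exactly one member of a group $G$ is true at each $x,h$, so for every $P$,

$$\sum_{i\in G}E_i(P)=n=\sum_{i\in G}O_i. \qquad (2)$$

The HMM has parameters $\lambda\in[0,1]^m$, shared by $n$ consecutive segments. The start state of segment $k$ chooses a candidate $x$ with fixed probability $1/|X|$. It then enters a chain containing one state labeled $i$ for each true $f_i(x,h_k)$, in any order. A state labeled $i$ *advances* with probability $\lambda_i$, and otherwise *returns* to the start of the segment. Advancing from the end of the chain emits $x$ and leaves the segment. No other transition emits anything.

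Each attempt from the start state emits $x$ with probability $|X|^{-1}\prod_i\lambda_i^{f_i(x,h_k)}$, and attempts are repeated independently until one succeeds. So if $Z(h_k)>0$, the output of the segment has the distribution of Equation 1.

A *local optimum* is a point of $[0,1]^m$, possibly on the boundary, at which the probability of emitting $x_1\cdots x_n$ is locally maximal. This probability is positive on the open cube, so it is positive at a local optimum, and there it equals $e^{\ell(P)}$.

As an example, take one history and two outputs, with L observed three times and R once. Let one indicator be true for L, and its anti-indicator for R. If $P(\mathrm L)>3/4$, we gain by lowering the first weight. If $P(\mathrm R)>1/4$, we gain by lowering the second. A local optimum therefore has $P(\mathrm L)=3/4$. The general proof works the same way.

**Theorem 1** (Goodman) *At every local optimum, the distribution $P$ of the HMM satisfies $P(x|h_k)=M(x|h_k)$ for all $x$ and $k$. In particular, this holds when forward-backward training ends at a local optimum or in a cycle of local optima.*

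*Proof* Multiplying $\lambda_i$ by $e^s$ multiplies each probability by $e^{sf_i}$ and renormalizes. For any distribution $R$ of positive likelihood, this operation changes $\ell$ by

$$sO_i-\sum_k\log\sum_x R(x|h_k)\,e^{sf_i(x,h_k)},$$

whose derivative at $s=0$ is $O_i-E_i(R)$.

For $M$ and an original indicator, both signs of $s$ are allowed, so $E_i(M)=O_i$. Equation 2 extends this to the anti-indicators. For the HMM, $s\le0$ is always allowed, so

$$E_i(P)\le O_i\qquad\text{for all } i. \qquad (3)$$

By Equation 2, none of these inequalities can be strict. Thus $E_i(P)=E_i(M)$ for all $i$.

It remains to see that equal counts force equal probabilities. If $P(x|h_k)=0$, then some $f_i$ with $\lambda_i=0$ is true there. It has $E_i(M)=E_i(P)=0$, so $M(x|h_k)=0$ as well, and we may discard such pairs $x,k$. Let $Q$ be any maxent model with positive weights. On the remaining pairs, $\log(P/Q)$ is a linear combination of the $f_i$ plus a function of $k$. It therefore has the same sum against $P$ as against $M$:

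$$\sum_{k,x}\bigl(P(x|h_k)-M(x|h_k)\bigr)\log\frac{P(x|h_k)}{Q(x|h_k)}=0.$$

Put $Q=M$, or let $Q\to M$ if $M$ is a limit. Each term with $P(x|h_k)\ne M(x|h_k)$ becomes positive, possibly $+\infty$, and the other terms are zero. Hence $P=M$. ◇

The agreement carries over to test data. Substituting the definitions of the anti-indicators into Equation 1 shows that $P$ is a model on the original indicators, or a limit of such models. By the theorem it has maximum likelihood. So, wherever it is defined, it equals $M$ at every history at which maximum likelihood determines $M$.

## 3 Extensions

Theorem 1, like the original, does not show that training reaches a local optimum. General results on EM do not promise this (Wu, 1983), and some condition is needed. For instance, $\lambda=(1,\dots,1)$ is a fixed point of training, and it gives the uniform distribution whatever the data.

In this section, we assume that $M$ has finite positive weights and that training starts in $(0,1)^m$, and we prove convergence outright. We first find the update. We then show that the log-weights travel only a finite distance, which prevents training from stalling through weights that drift to zero. Finally, we check Equation 3 at the limit.

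Discard the indicators that label no state, since their weights are never trained. The others have $O_i=E_i(M)>0$, and so $1\le O_i\le n$. For $\lambda\in(0,1)^m$, let $A_i$ and $B_i$ be the expected numbers of advances and returns from states labeled $i$ during *failed* attempts. Both are at most the expected number of attempts, $\sum_k|X|/Z(h_k)$, and $B_i>0$.

**Lemma 1** *The weights $\lambda$ and their forward-backward update $\lambda^+$ satisfy*

$$\frac{\lambda_i}{1-\lambda_i}=\frac{A_i+E_i}{B_i},\qquad \frac{\lambda_i^+}{1-\lambda_i^+}=\frac{A_i+O_i}{B_i}.$$

*In particular, $\lambda^+\in(0,1)^m$.*

*Proof* The successful attempts contribute $E_i$ advances on average, and no returns. Each visit to a state labeled $i$ advances with probability $\lambda_i$, which gives the first equation. Forward-backward sets the new odds to the same ratio of expected counts, conditioned on the data. The failed attempts are independent of the emitted symbols, so conditioning leaves $A_i$ and $B_i$ unchanged and replaces $E_i$ by $O_i$. ◇

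Now regard $\ell$ as a function of $\theta=\log\lambda$, defined on all of $\mathbb R^m$ by Equation 1. Its gradient is $d=O-E$, and its second derivative in a direction $v$ is

$$-\sum_k\operatorname{Var}_{x\sim P(\cdot|h_k)}\bigl(v\cdot f(x,h_k)\bigr). \qquad (4)$$

So $\ell$ is concave and $d$ is Lipschitz. Let $\theta^0$ be the starting point, and let $\Omega$ be the convex set where $\ell\ge\ell(\theta^0)$. Since $E_i(M)=O_i$, we have $\ell=\sum_{k,x}M(x|h_k)\log P(x|h_k)$. Every term is nonpositive and $M>0$, so on $\Omega$ all the $P(x|h_k)$ are at least some $\epsilon>0$.

Write $\delta^t=\theta^{t+1}-\theta^t$ for training step $t$, omitting $t$ where we can. For a set $S$ of indices, $v_S$ is $v$ with the other coordinates set to zero, and $|v|$ is the Euclidean norm. The symbol $\lesssim$ means $\le$ up to a positive factor depending only on the indicators, the data and $\theta^0$.

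**Lemma 2** *Training stays in $\Omega$. At every step, for all $i$ and $S$,*

$$d_i\delta_i\ge0,\qquad|\delta_i|\lesssim|d_i|,\qquad d_S\cdot\delta_S\lesssim\ell(\theta+\delta_S)-\ell(\theta).$$

*Proof* Suppose $\theta\in\Omega$, and put $q_i(s)=(A_i+O_i)s+B_i\log(1-e^s)$. Jensen's inequality, applied over paths conditioned on the data, gives the usual EM bound

$$\ell(\theta+\delta_S)-\ell(\theta)\ge\sum_{i\in S}\bigl(q_i(\theta_i+\delta_i)-q_i(\theta_i)\bigr).$$

Let $\phi(z)=\log\frac{A_i+z}{A_i+B_i+z}$. By Lemma 1, the step moves $\theta_i$ from $\phi(E_i)$ to $\phi(O_i)$. Also $q_i'(\phi(z))=O_i-z$. Thus

$$\delta_i=\int_{E_i}^{O_i}\phi'(z)\,dz,\qquad q_i(\theta_i+\delta_i)-q_i(\theta_i)=\int_{E_i}^{O_i}(O_i-z)\,\phi'(z)\,dz.$$

Both endpoints lie in $[\epsilon,n]$. On that interval, $\phi'(z)=\frac{B_i}{(A_i+z)(A_i+B_i+z)}$ lies in $(0,1/\epsilon]$, which gives the first two inequalities. It also varies by a factor of at most $(n/\epsilon)^2$, so the second integral is at least $\frac12(\epsilon/n)^2d_i\delta_i$. This gives the third. Taking $S$ to be all indices shows that the next iterate is in $\Omega$. ◇

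For a finite interval $I$ of steps, define

$$V_S(I)=\sum_{t\in I}\sum_{i\in S}|\delta_i^t|,\qquad W_S(I)=\sum_{t\in I}d_S^t\cdot\delta_S^t,\qquad U_S(I)=\sum_{t\in I}\frac{d_S^t\cdot\delta_S^t}{|d_S^t|},$$

with $0/0=0$. Without a subscript, $V$ is the distance traveled in all coordinates.

**Lemma 3** *If $I$ begins with step $a$, then $U_S(I)\lesssim|d_S^a|+V_{S^c}(I)$.*

*Proof* Define $\rho\ge0$ by $\rho(\theta)^2=\sup_v\ell(\theta+v)-\ell(\theta)$, where $v$ ranges over the vectors supported on $S$. This is finite because $\ell\le0$. We need two properties of $\rho$.

First, $\rho\lesssim|d_S|$ on $\Omega$. Among the vectors supported on $S$, those for which every $v\cdot f(x,h_k)$ is independent of $x$ do not affect the model, so we may take $v$ orthogonal to them. We may also assume $\theta+v\in\Omega$. All probabilities between $\theta$ and $\theta+v$ are then at least $\epsilon$, so Expression 4 is at most $-2c|v|^2$ there, for a constant $c>0$. Hence

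$$\ell(\theta+v)-\ell(\theta)\le|d_S||v|-c|v|^2\le|d_S|^2/(4c).$$

Second, $\rho$ is Lipschitz. The supremum is concave in $\theta$, and $\ell$ has bounded second derivatives. So there is a constant $K$, and for each $\theta$ a vector $p$, such that

$$0\le\rho(\theta+u)^2\le\rho(\theta)^2+p\cdot u+K^2|u|^2\qquad\text{for all }u\in\mathbb R^m.$$

Nonnegativity of the right side forces $|p|\le2K\rho(\theta)$, and therefore $\rho(\theta+u)\le\rho(\theta)+K|u|$.

Now consider one step. By Lemma 2, $0\le d_S\cdot\delta_S\lesssim\rho(\theta)^2-\rho(\theta+\delta_S)^2$. Factoring the difference of squares and using the two properties gives

$$\frac{d_S\cdot\delta_S}{|d_S|}\lesssim\rho(\theta)-\rho(\theta+\delta_S)\le\rho(\theta)-\rho(\theta+\delta)+K|\delta_{S^c}|.$$

Sum over $I$, and use $\rho(\theta^a)\lesssim|d_S^a|$. ◇

**Lemma 4** *For all $S$ and $I$, we have $V(I)\lesssim\sqrt{W_S(I)}+V_{S^c}(I)$.*

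*Proof* We use induction on $|S|$. The case $S=\emptyset$ is trivial. For an interval beginning with step $a$, put $r=|d_S^a|$. Call the interval *short* if the distance traveled before its last step is at most $\eta r$. We choose the constant $\eta>0$ so small that $|d^t-d^a|\le r/(2\sqrt m)$ for every step $t$ of a short interval. A single step is always short.

Suppose $I$ is short, and let $j\in S$ maximize $|d_j^a|$. Throughout $I$, we have $|d_S^t|\le2r$ and $|d_j^t|\ge r/(2\sqrt m)$. The first bound, with Lemma 2 for the last step, gives $V_{\{j\}}(I)\lesssim r$. The second gives $rV_{\{j\}}(I)\lesssim W_S(I)$. Hence $V_{\{j\}}(I)\lesssim\sqrt{W_S(I)}$. The claim for $I$ now follows from the induction hypothesis for $S\setminus\{j\}$.

If $I$ is not short, cut it into $I_1,\dots,I_N$, each time taking the longest short initial piece of what remains. Let $r_b$ be the value of $r$ for $I_b$. For $b<N$, maximality gives $V(I_b)>\eta r_b$, so

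$$W_S(I_b)\le2r_bU_S(I_b)\lesssim V(I_b)\,U_S(I_b).$$

The short case then gives $V(I_b)\lesssim\sqrt{V(I_b)U_S(I_b)}+V_{S^c}(I_b)$, and hence $V(I_b)\lesssim U_S(I_b)+V_{S^c}(I_b)$. Sum over $b<N$, apply Lemma 3, and use $r_1\lesssim V(I_1)$. We obtain

$$V(I)\lesssim V(I_1)+V(I_N)+V_{S^c}(I).$$

Applying the short case to $I_1$ and $I_N$ completes the induction. ◇

**Theorem 2** *If $M$ has finite positive weights, then forward-backward training from any point of $(0,1)^m$ converges to a point of $(0,1]^m$ at which $P(x|h_k)=M(x|h_k)$ for all $x$ and $k$.*

*Proof* Take $S$ to be all indices. By Lemmas 4 and 2, $V(I)^2\lesssim W_S(I)\lesssim-\ell(\theta^0)$ for every $I$. So $\theta^t$ converges in $\mathbb R^m$. The weights therefore have positive limits, and the $A_i$ stay bounded.

Suppose $E_i>O_i$ at the limit. By Lemma 1, each step multiplies the odds of $\lambda_i$ by $(A_i+O_i)/(A_i+E_i)$, which is eventually below a constant less than 1. Then $\lambda_i\to0$, a contradiction. So the limit satisfies Equation 3, and the rest of the proof of Theorem 1 applies. ◇

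## 4 Discussion

The network, the anti-indicators and the statement of Theorem 1 are Goodman's. Our comparison is with the conference version of his paper. We have not seen the longer version it mentions, which is said to derive the update equations, so we claim no novelty for Lemma 1. That matching counts determine a log-linear model is classical (Darroch and Ratcliff, 1972; Csiszár, 1975), and the last paragraph of the proof of Theorem 1 is a form of the standard divergence argument. Our simplification lies in the use of the anti-indicators. For Goodman they allow the weights to be rescaled. Here they supply Equation 2, which makes a one-sided optimality condition sufficient.

Section 3 also borrows several ideas. Each segment is a rejection sampler, and the independence of rejected proposals from the accepted one is Proposition 1 of Rao, Lin, and Dunson (2014). Treating the rejections as missing data follows the handling of truncated samples by Dempster, Laird, and Rubin (1977). The square root in Lemma 3 is Łojasiewicz's device for bounding the length of a gradient path (see Absil, Mahony, and Andrews, 2005). The induction in Lemma 4 was suggested by the finite-length theorem of Güntürk and Thao (2019) for projections applied in arbitrary order.

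Theorem 1 needs no assumption on $M$. Theorem 2 needs finite positive weights, and we make no claim about convergence of the iterates without them. None of our constants depends on the order of the states within a chain. Theorem 2 therefore also covers the variant Goodman recommends for speed, in which that order is rotated between iterations.

## References

Absil, P.-A., R. Mahony, and B. Andrews. 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547.

Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3:146–158.

Darroch, J. N. and D. Ratcliff. 1972. Generalized iterative scaling for log-linear models. *The Annals of Mathematical Statistics*, 43:1470–1480.

Della Pietra, S., V. Della Pietra, and J. Lafferty. 1997. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19:380–393.

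Dempster, A. P., N. M. Laird, and D. B. Rubin. 1977. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Goodman, J. 2002. Reduction of maximum entropy models to hidden Markov models. In *Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.0570.

Güntürk, C. S. and N. T. Thao. 2019. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

Rao, V., L. Lin, and D. Dunson. 2014. Data augmentation for models based on rejection sampling. arXiv:1406.6652.

Wu, C. F. J. 1983. On the convergence properties of the EM algorithm. *The Annals of Statistics*, 11:95–103.
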